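\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{introA}{Theorem \ref{thm:iid}}
\newtheorem*{introB}{Theorem \ref{thm:poisson}}
\newtheorem*{introC}{Theorem \ref{thm:class}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ball}{\mathbf{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{OPTIMAL PARTITIONS OF A SET\\ AND ITS RANDOM COVERS}
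\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E$ be a bounded subset of $\R^n$, and place balls of radius $\delta$ at $N$ independent samples from any distribution, for instance the uniform distribution on $E$. Every finite partition of $E$ gives an upper bound on the probability that the balls fail to cover $E$. We prove a converse that requires no regularity of $E$ and leaves the radius unchanged. If no $\delta$-ball has probability above $\eps/8$, then the best partition bound for $(1+\eps)N$ samples, truncated at $1$, is at most $C(n,\eps)$ times the true failure probability for $N$ samples. For Poisson samples, the same partition cost determines the logarithm of the covering probability, however small that probability is, up to a factor $1+\eps$ in the intensity and a polylogarithmic loss. It also determines the expected number of balls needed, up to a factor depending only on $n$.

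We then characterize the families of shapes for which such a converse holds. For any family, either these estimates hold for all finite targets and all distributions, or partitions overestimate the expected cover time by an unbounded factor. Closed semialgebraic families of bounded complexity are of the first kind. Finite VC dimension is necessary but not sufficient.

\medskip
\noindent{\bfseries keywords:} Random covers, good partitions, cover times, semialgebraic sets.
\end{abstract}

\section{Introduction}

We ask which feature of a nonempty bounded set $E\subset\R^n$ determines the probability
\begin{equation}\label{eq:PN}
P_N=P\big(\ball(\X_N,\delta)\supset E\big),
\end{equation}
where $\ball(\X_N,\delta)$ is the union of the closed $\delta$-balls about independent samples $X_1,\dots,X_N$. The samples may have any Borel law $\sigma$ on $\R^n$. The main example is the uniform law on $E$.

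Alvarado, Krishnamoorthy and Vixie \cite{AKV} bound \eqref{eq:PN} from below for uniform samples by means of \emph{good partitions}. If $E$ is divided into parts $R$ of diameter at most $\delta$, then $1-P_N\le\sum_R\exp(-N|R|/|E|)$. They construct useful partitions when $E^c$ has positive reach. They also propose minimizing this sum, and they state the goal of treating sets with no restrictive regularity. How much can a partition miss? Can a rough set be easy to cover although no partition shows it?

We prove that an optimal partition misses very little, once each part is given the right weight. For $R\subset E$ let
\[
p(R)=\sigma\Big(\bigcap_{x\in R}\ball(x,\delta)\Big),
\]
the probability that one random ball contains $R$. Define the \emph{partition cost}
\begin{equation}\label{eq:cost}
\Lambda(t)=\inf_{\cR}\sum_{R\in\cR}\varphi\big(t\,p(R)\big),\qquad \varphi(u)=-\log(1-e^{-u}),
\end{equation}
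where $\cR$ runs over all finite partitions of $E$. For large $u$ we have $\varphi(u)\sim e^{-u}$, and for uniform samples $p(R)\ge|R|/|E|$ whenever $\operatorname{diam}R\le\delta$. So \eqref{eq:cost} is a refinement of the minimization problem in \cite{AKV}. Some refinement is needed for a sharp result, since a set of diameter $\delta$ has at most $2^{-n}$ times the volume of a $\delta$-ball.

We state the main results here with the numbers they carry later. In the first two, $a,c,C>0$ depend only on $n$, and not on $E$, $\sigma$ or $\delta$.

\begin{introA}
Let $N\ge1$, $0<\eps\le1$ and $\Lambda_+=\Lambda((1+\eps)N)$. If $\sigma(\ball(x,\delta))\le\eps/8$ for all $x\in E$, then
\[
c\,\eps^a\min\{1,\Lambda_+\}\ \le\ 1-P_N\ \le\ \Lambda(N).
\]
With or without this assumption, $P_N\le2\exp\big(-c\,\eps^a\Lambda_+/\log^a(e+\Lambda_+)\big)$.
\end{introA}

For uniform samples the assumption holds as soon as $|\ball(0,\delta)|\le\eps|E|/8$. If $\Lambda_+=\infty$, the last bound means $P_N=0$.

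For Poisson samples we can also estimate very small covering probabilities from both sides. Let $e^{-H(t)}$ be the probability that the $\delta$-balls about a Poisson process of intensity $t\sigma$ cover $E$. Let $h(t)\le H(t)$ be the largest value of the same quantity for the targets $E\cap Q$, where $Q$ is a cube of the grid $\delta\mathbb Z^n$.

\begin{introB}
For all $t>0$ and $0<\eps\le1$,
\[
H(t)\le\Lambda(t)\qquad\text{and}\qquad\Lambda((1+\eps)t)\le C\eps^{-a}H(t)\log^a(e+h(t)).
\]
\end{introB}

The logarithmic factor is bounded if each piece $E\cap Q$ is covered with probability at least $1/2$. In the full generality of the theorem, neither that factor nor the change from $t$ to $(1+\eps)t$ can be dropped (Examples \ref{ex:tree} and \ref{ex:lines}).

Let $T$ be the number of balls needed to cover $E$, and let $\tau=\inf\{t:\Lambda(t)\le1\}$. Corollary \ref{cor:time} shows that $c\tau\le\Ex T\le15\tau$. It also gives a necessary and sufficient condition, in terms of $\Lambda$, for $T$ to be asymptotic to a given sequence $t_j\to\infty$.

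The definitions of $H$, $\Lambda$, $T$ and $\tau$ make sense for random shapes from any family, and our proof uses only one property of balls. Call a family \emph{splittable} if there is an $L$ with the following property. Whenever a random shape contains each point of a finite set with probability at least $1/2$, that set has a partition into at most $L$ parts, each contained in the random shape with probability at least $1/L$. This turns out to be the exact condition. Below, $\Lambda_a$ is the partition cost with $\varphi(u)$ replaced by $\varphi(u)(1+u)^{-a}$, and a finite model is a finite target together with a finitely supported intensity.

\begin{introC}
For any family $\cB$ of sets, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cB$ is splittable.
\item[(ii)] There are $a,C$ such that $\Lambda_a\le CH\log^a(e+H)$ in every finite model.
\item[(iii)] There is $C$ such that $\tau\le C\,\Ex T$ in every finite model of total intensity $1$.
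\end{enumerate}
\end{introC}

Thus if partitions always predict the cover time within some constant factor, they automatically satisfy the $(1+\eps)$ estimates.

\subsection{Related work}

Limit laws for coverage away from the boundary are due to Hall and Janson \cite{Hall,Ja86}. Penrose \cite{Pe} treated smooth domains and polytopes, and Penrose and Yang \cite{PY} treated manifolds with boundary. Where these limit laws apply, they are more precise than our estimates. Reznikov and Saff \cite{RS} bound the covering radius in metric measure spaces up to constant factors, assuming uniform estimates on the measures of balls. Aldous \cite{Al} and Falgas-Ravry, Larsson and Markstr\"om \cite{FLM} give conditions for the concentration of general cover times. We know of no earlier two-sided estimate that applies to every set and every sampling law with only a factor $1+\eps$ lost in the sample size.

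For infinitely many shrinking balls, one asks whether coverage is almost sure. Kahane \cite{Ka} gave a capacity criterion on the circle. Anttila and Myllyoja \cite{AM} extended it to arbitrary measures on the line, and Zhou \cite{Zh} settled the covering of a whole torus by uniformly centered balls. The closest precedent for our result is the work of Lyons \cite{Ly90,Ly92}, in which cutset sums and capacities govern percolation on any tree. In our terms, this is the case where any two shapes are nested or disjoint.

Theorem \ref{thm:iid} also resembles the Kahn--Kalai conjecture, proved by Park and Pham \cite{PP}. In bounded VC dimension, the logarithmic loss in their theorem was reduced by Balogh et al.\ \cite{BBDFP} and removed by Shangguan \cite{Sh}. Applied to covers, such theorems multiply the probability that a given shape is \emph{absent} by a factor greater than $1$. They give no information when this probability is close to $1$, as it is in any fine discretization of a continuous law. Indeed, our converse is false for some families of VC dimension at most two (Example \ref{ex:plane}).

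Several ingredients come from earlier work. The duality in Proposition \ref{prop:round} is that of Frostman's lemma and of Talagrand's spread measures \cite{Ta}, and rounding covers with nets is standard \cite{BG}. Splittability is a form of the Mnet property of Mustafa and Ray \cite{MR}. Lemma \ref{lem:refine}(a) is a version of the bootstrapping of that property by Dutta, Ghosh and Moran \cite{DGM}. Lemma \ref{lem:laplace} applies the Laplace transform argument behind Janson's inequality \cite{Ja90} to the Billard--Kahane martingale (see \cite{Ka,AM}). The main new step is Proposition \ref{prop:energy}, which turns a Frostman condition into a variance bound with no assumption on the intensity measure.

\section{Background}

\subsection{Covering models and partition costs}

\begin{definition}
Let $\cB$ be a family of subsets of a set $\Omega$, called {\bfseries shapes}. Put $F_R=\{B\in\cB:B\supset R\}$ and $F_x=F_{\{x\}}$. A {\bfseries model} $(K,\mu)$ consists of a nonempty target $K\subset\Omega$ and a finite measure $\mu$ on $\cB$. We consider two kinds. The model is {\bfseries finite} if $K$ and the support of $\mu$ are finite. It is {\bfseries closed} if $\Omega=\R^n$, all shapes are closed, and each $F_x$ is measurable.
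\end{definition}

In a closed model, $F_R=F_{R_0}$ for any countable dense subset $R_0$ of $R$, so $F_R$ is measurable. For the same reason, so is the event that finitely many random shapes cover $K$. We write $\|\mu\|$ for total mass, and set
\[
m(R)=\mu(F_R),\qquad m(x)=\mu(F_x),\qquad m(x,y)=\mu(F_x\cap F_y).
\]
For a measure $\nu$ on $K$, we abbreviate $\nu(B\cap K)$ to $\nu(B)$.

\begin{definition}
Let $\Pi$ be a Poisson process of shapes with intensity $\mu$. For $a\ge0$ let $\varphi_a(u)=\varphi(u)(1+u)^{-a}$, and define
\[
H(K,\mu)=-\log P\Big(K\subset\bigcup_{B\in\Pi}B\Big),\qquad
\Lambda_a(K,\mu)=\inf_{\cR}\sum_{R\in\cR}\varphi_a(m(R)),
\]
with the infimum over finite partitions of $K$ into nonempty parts. Arguments are omitted when they are clear.

If $\|\mu\|=1$, we write $H(t)=H(K,t\mu)$, $\Lambda(t)=\Lambda_0(K,t\mu)$ and $\tau=\inf\{t>0:\Lambda(t)\le1\}$. The {\bfseries cover time} $T$ is the number of independent shapes of law $\mu$ drawn until $K$ is covered.
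\end{definition}

The setting of the introduction is the closed model in which $K=E$ and $\mu$ is the law of $\ball(X_1,\delta)$.

Shrinking a set cannot decrease $m$. Hence finite covers may replace partitions in the definition of $\Lambda_a$, and $\Lambda_a$ is monotone and subadditive in $K$.

The function $\varphi$ is a decreasing bijection of $[0,\infty]$, and \emph{it is its own inverse}, since $e^{-u}+e^{-\varphi(u)}=1$. From $\varphi(u)=\sum_{j\ge1}e^{-ju}/j$ we get, for $u,s\ge0$,
\begin{equation}\label{eq:phi}
\varphi(u)>e^{-u},\qquad \varphi((1+s)u)\le e^{-su}\varphi(u),\qquad \varphi(u)\le2e^{-u}\ \text{ if }u\ge1.
\end{equation}
The middle inequality implies
\begin{equation}\label{eq:scale}
\Lambda_0(K,(1+\eps)\mu)\le C_a\,\eps^{-a}\Lambda_a(K,\mu)\qquad(0<\eps\le1).
\end{equation}
We use the Harris inequality: increasing functions of independent random variables are nonnegatively correlated.

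\begin{lemma}\label{lem:basic}
In a finite or closed model, $H\le\Lambda_0$, and $\Lambda_a(K)$ is the supremum of $\Lambda_a(S)$ over the nonempty finite sets $S\subset K$.
\end{lemma}

\begin{proof}
The event that some shape of $\Pi$ contains $R$ is increasing and has probability $e^{-\varphi(m(R))}$. So the Harris inequality gives $H\le\Lambda_0$.

Let $\lambda$ be the supremum. Clearly $\lambda\le\Lambda_a(K)$, and we may assume $\lambda<\infty$. Every part costs at least $\varphi_a(\|\mu\|)>0$, so the optimal partitions of all finite $S$ have at most $M$ parts, for some fixed $M$. Consider the colorings in $\{1,\dots,M\}^K$ whose restriction to $S$ has cost at most $\lambda$. They form a nonempty closed set, which decreases as $S$ grows. By compactness, one coloring works for all $S$. Now let $S$ increase to a countable set that contains a dense subset of each color class $R$. Then $m(S\cap R)\downarrow m(R)$, so the color classes have total cost at most $\lambda$.
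\end{proof}

If the target is finite, we can keep one shape for each trace on it and move the mass of that trace to this shape. This produces a finite model with the same values of $m$, $H$ and $\Lambda_a$.

\subsection{VC dimension, nets and cuttings}

A family of subsets of a ground set, called \emph{ranges}, \emph{shatters} a finite set if every subset of that set is the trace of a range. Its \emph{VC dimension} is the supremum of the sizes of shattered sets. Suppose this is at most $v$, where $v\ge1$, and let $\pi$ be a finitely supported probability measure on the ground set. We use three standard facts.

\begin{enumerate}
\item[(V1)] The ranges have at most $(N+1)^v$ traces on any $N$ elements. Their complements have VC dimension at most $v$. The dual system, with ranges and elements interchanged, has VC dimension less than $2^{v+1}$ \cite[Chapter 10]{Ma}.
\item[(V2)] For $0<\eta\le1/2$, there are at most $\eta^{-C(v)}$ ranges such that every range differs from one of them by a set of $\pi$-measure at most $\eta$ \cite{Ha}.
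\item[(V3)] For $0<\eta\le1$, a sequence of $\lceil C_0v\eta^{-1}\log(e/\eta)\rceil$ independent samples from $\pi$ meets every range of measure at least $\eta$, with probability at least $2/3$. Here $C_0$ is absolute \cite{HW,BEHW}.
\end{enumerate}

We write $v(\cB)$ for the VC dimension of the ranges $F_x$, $x\in\Omega$, on the ground set $\cB$. Geometry enters only through the following result.

\noindent{\bfseries Cutting lemma \cite{CF,Ma91}.} \emph{Given finitely many weighted hyperplanes in $\R^D$ and $r>1$, one can cover $\R^D$ by at most $C_Dr^D$ closed convex polyhedra with nonempty interiors, so that the hyperplanes meeting the interior of any one polyhedron carry at most $1/r$ of the total weight.}

\section{Optimal Partitions for Probabilistic Covers}

We begin with a weak partition property, which concerns only points that are very easy to cover.

\begin{definition}
Let $L\ge2$. The family $\cB$ is {\bfseries $L$-splittable} if, in every finite model with $\|\mu\|=1$ and $m(x)\ge1/2$ for all $x\in K$, the target has a partition into at most $L$ parts $R$ with $m(R)\ge1/L$. It is {\bfseries splittable} if this holds for some $L$.
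\end{definition}

\begin{lemma}\label{lem:semi}
Let $\cB$ consist of subsets of $\R^n$, each formed by unions and intersections from at most $s$ sets $\{q\ge0\}$, where the $q$ are polynomials of degree at most $s$. Then $\cB$ is $L(n,s)$-splittable. In particular, closed balls are $L(n)$-splittable.
\end{lemma}

\begin{proof}
Fix defining polynomials for each shape in the support of $\mu$. Add a small positive constant to each polynomial. Since $K$ is finite, we can do this so that the traces on $K$ are unchanged and no polynomial vanishes on $K$.

Map $\R^n$ to $\R^D$ by the monomials of degrees $1,\dots,s$. Each nonconstant polynomial of a shape $B$ defines a hyperplane, to which we give weight $\mu\{B\}$. The total weight is at most $s$. Apply the cutting lemma with $r=4s$, and assign each point of $K$ to a polyhedron containing its image.

If $B$ contains some but not all of a resulting part $R$, then one of its polynomials takes both signs on $R$. The corresponding hyperplane meets the interior of the polyhedron. Such shapes therefore have mass at most $1/4$, and $m(R)\ge1/2-1/4$.
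\end{proof}

From here through Theorem \ref{thm:general}, $\cB$ is $L$-splittable, and $c,C$ denote positive constants that depend only on $L$ and may change from line to line.

\begin{lemma}\label{lem:vc}
We have $v(\cB)\le C$.
\end{lemma}

\begin{proof}
Suppose that $2j$ shapes $B_1^\pm,\dots,B_j^\pm$ are shattered. For each $\omega\in\{+,-\}^j$, choose a point that lies in $B_i^{\omega_i}$ and not in $B_i^{-\omega_i}$, for every $i$. Let $K$ consist of these $2^j$ points, and let $\mu$ be the uniform probability on the $2j$ shapes. We call this the \emph{cube model}. It has $m(x)=1/2$ on $K$. A nonempty set $R\subset K$ fixes $2j\,m(R)$ coordinates, so
\begin{equation}\label{eq:cube}
\#R/\#K\le4^{-j\,m(R)}.
\end{equation}
Splittability gives $1\le L\,4^{-j/L}$, which bounds $j$.
\end{proof}

Repeated splitting gives much finer partitions, at polynomial cost.

\begin{lemma}\label{lem:refine}
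There is $d=d(L)\ge2$ such that the following hold in every finite model and for every $r\ge2$.
\begin{enumerate}
\item[(a)] $K$ has a partition into at most $r^d$ parts $R$ such that $m(R)\ge m(x)-\|\mu\|/r$ for all $x\in R$.
\item[(b)] Let $\nu$ be a measure on $K$ with $\nu(B)\ge u$ for all $B$ in the support of $\mu$, where $\mu\neq0$ and $u>0$. Then some $R\subset K$ satisfies $\nu(R)\ge u-\|\nu\|/r$ and $m(R)\ge r^{-d}\|\mu\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may assume that $\mu$ and $\nu$ are probability measures.

(a) Put $\eta=1/(3r)$. By (V2), divide $K$ into at most $(3r)^C$ clusters, each with a center $z$ such that $\mu(F_x\triangle F_z)\le\eta$ for all $x$ in the cluster. For a nonempty subset $R$ of this cluster, let $U_R=F_z\setminus F_R$.

If $\mu(U_R)>2\eta$, then $\mu(U_R\cap F_x)\ge\mu(U_R)/2$ for every $x\in R$. Splitting $R$ with respect to $\mu(\cdot\mid U_R)$ gives at most $L$ parts $R'$, each with $\mu(U_{R'})\le(1-1/L)\mu(U_R)$. After at most $\lceil L\log(3r)\rceil$ rounds, all parts have $\mu(U_R)\le2\eta$. Then $m(R)\ge m(z)-2\eta\ge m(x)-3\eta$ for $x\in R$. The number of parts is at most $(3r)^CL^{\lceil L\log(3r)\rceil}\le r^d$ for large $d$.

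(b) Put $\eta=1/(4r)$. By (V2) for the dual system, there are a shape $B_0$ in the support of $\mu$ and a subfamily $\cG_0$ of that support such that $\mu(\cG_0)\ge(4r)^{-C}$ and $\nu(B_0\setminus B)\le\eta$ for all $B\in\cG_0$. Given $\cG_i\subset\cG_0$, set
\[
R_i=K\cap\bigcap_{B\in\cG_i}B,\qquad U_i=(K\cap B_0)\setminus R_i.
\]
Suppose $\nu(U_i)>4\eta$. Each $B\in\cG_i$ misses at most a quarter of $U_i$ in $\nu$-measure. By Markov's inequality, the points $x\in U_i$ with $\mu(F_x\mid\cG_i)\ge1/2$ have mass at least $\nu(U_i)/2$. Split them with respect to $\mu(\cdot\mid\cG_i)$, let $Q$ be a part of largest $\nu$-mass, and put $\cG_{i+1}=\cG_i\cap F_Q$. Then
\[
\mu(\cG_{i+1})\ge\mu(\cG_i)/L,\qquad \nu(U_{i+1})\le\big(1-\tfrac1{2L}\big)\nu(U_i).
\]
We reach $\nu(U_i)\le4\eta$ for some $i\le\lceil2L\log r\rceil$. At that stage $\nu(R_i)\ge u-1/r$, and $m(R_i)\ge\mu(\cG_i)\ge r^{-d}$ for large $d$.
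\end{proof}

\subsection{From partitions to measures}

Fix $d$ as in Lemma \ref{lem:refine}, and set
\[
g=\varphi_{d+2},\qquad a=2d+6.
\]
In the next two propositions, $(K,\mu)$ is a finite model with $m(x)>0$ for all $x\in K$. Let $\nu$ be a measure on $K$ of largest total mass subject to the Frostman condition
\begin{equation}\label{eq:frostman}
\nu(R)\le g(m(R))\qquad\text{for all nonempty }R\subset K.
\end{equation}
Write $W=\|\nu\|\in(0,\infty)$ and $\ell=\log(e+W)$. We first show that $W$ controls the cost of a partition.

\begin{proposition}\label{prop:round}
We have $\Lambda_a(K)\le CW\ell$.
\end{proposition}

\begin{proof}
Linear programming duality gives weights $w(R)\ge0$, on the nonempty sets $R\subset K$ with $m(R)>0$, such that
\[
\sum_{R\ni x}w(R)\ge1\quad(x\in K),\qquad \sum_Rw(R)\,g(m(R))=W.
\]
For an integer $k\ge0$, let $\cC_k$ consist of those sets with $k\le m(R)<k+1$. Put $w_k=\sum_{R\in\cC_k}w(R)$ and $W_k=\sum_{R\in\cC_k}w(R)g(m(R))$.

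{\bfseries Step 1.} We enlarge each $R\in\cC_k$ to an intersection of few shapes. Apply (V3) to $\mu(\cdot\mid F_R)$ and the ranges $F_R\setminus F_x$, with $\eta=1/(4k+4)$. This gives at most $C(k+1)^2$ shapes in $F_R$ whose intersection with $K$, denoted $\widehat R$, contains $R$ and satisfies
\[
\mu(F_R\setminus F_x)\le\frac{m(R)}{4k+4}\qquad(x\in\widehat R).
\]
Apply Lemma \ref{lem:refine}(a) to $\widehat R$ and the restriction of $\mu$ to $F_R$, with $r=4k+4$. Writing $u=m(R)$, we obtain at most $(4k+4)^d$ parts $Q$ with
\[
m(Q)\ge u-\frac{u}{2k+2}\ge\max\{u/2,\ u-1/2\}.
\]
These satisfy $\varphi(m(Q))\le C\varphi(u)$. For $u\ge2$ this follows from \eqref{eq:phi}, and for $u\le2$ it follows from $\varphi(u/2)\le\varphi(u)+\log2$. Also $1+m(Q)\ge(1+u)/2$. Therefore
\begin{equation}\label{eq:hat}
\Lambda_a(\widehat R)\le C(k+1)^d\varphi_a(u)\le C(k+1)^{-4}g(m(R)).
\end{equation}

{\bfseries Step 2.} We choose a cover from the enlarged sets. Put $\alpha_k=1/((k+1)(k+2))$ and
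\[
K_k=\Big\{x\in K:\sum_{R\in\cC_k,\ R\ni x}w(R)\ge\alpha_k\Big\}.
\]
Since $\sum_k\alpha_k=1$, these sets cover $K$. Only finitely many are nonempty. Fix a nonempty one, so that $w_k\ge\alpha_k$.

Consider the ranges $\{R\in\cC_k:x\in\widehat R\}$, for $x\in K$. If they shatter $j$ sets, then (V1) gives $2^j\le(1+Cj(k+1)^2)^{C}$. Their VC dimension is thus at most $C(k+1)$. Moreover, $w_k\le W/g(k+1)$, so $\log(ew_k/\alpha_k)\le C(k+1)\ell$.

Apply (V3) with the law $w/w_k$ on $\cC_k$ and $\eta=\alpha_k/w_k$. For some $N_k\le C(k+1)^4w_k\ell$, the enlargements of $N_k$ independent samples $R_i$ cover $K_k$ with probability at least $2/3$. By Markov's inequality, $\sum_ig(m(R_i))\le2N_kW_k/w_k$ with probability at least $1/2$. Some sample has both properties, and \eqref{eq:hat} then gives $\Lambda_a(K_k)\le C\ell W_k$. Sum over $k$.
\end{proof}

\subsection{From measures to uncovered points}

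Condition \eqref{eq:frostman} concerns shapes that contain a whole set, while a second moment argument needs information about pairs. Applying Lemma \ref{lem:refine} directly to $\mu$ would lose a power of $\|\mu\|$, on which we have no bound. We instead sort the shapes by their $\nu$-mass. The key point is that, at most points, the shapes of $\nu$-mass at least $e^{-k}$ have total intensity only $O(k+\ell)$.

\begin{proposition}\label{prop:energy}
There are a number $b\in[2,C\ell]$ and a set $K'\subset K$ with $\nu(K')\ge W/2$ such that
\begin{gather}
\int_{\{\nu(B)>b\}}e^{\nu(B)/2}\,d\mu(B)\le\min\{W,1/W\},\label{eq:heavy}\\
V:=\iint_{K'\times K'}\big(e^{m(x,y)}-1\big)\,d\nu(x)\,d\nu(y)\le CW\ell^d.\label{eq:V}
\end{gather}
\end{proposition}

\begin{proof}
{\bfseries Step 1.} We prove \eqref{eq:heavy}. Let $u\ge2$, and suppose that $\mu\{\nu(B)\ge u\}>0$. Apply Lemma \ref{lem:refine}(b) to the restriction of $\mu$ to these shapes, with $r=e+W$. We get a set $R$ with
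\[
\nu(R)\ge u-1,\qquad m(R)\ge e^{-d\ell}\mu\{\nu(B)\ge u\}.
\]
By \eqref{eq:frostman}, $u-1\le\varphi(m(R))$. As $\varphi$ is a decreasing involution, $m(R)\le\varphi(u-1)\le6e^{-u}$. Hence $\mu\{\nu(B)\ge u\}\le6e^{d\ell-u}$ for all $u\ge2$.

For an integer $b\ge2$, the integral in \eqref{eq:heavy} is therefore at most $Ce^{d\ell-b/2}$. Choose $b\le C\ell$ so that this is at most $e^{-\ell}\le1/W$. This proves \eqref{eq:heavy} if $W\ge1$. If $W<1$, the integral is zero.

{\bfseries Step 2.} We construct $K'$. For an integer $k\ge0$, let $\mu_k$ be the restriction of $\mu$ to $\{\nu(B)\ge e^{-k}\}$, and put
\[
D_k(x)=\mu_k(F_x),\qquad r_k=e+\|\mu_k\|.
\]
Apply Lemma \ref{lem:refine}(a) to $\mu_k$ with $r=r_k$. Every point with $D_k(x)\ge u$ lies in a part with $m(R)\ge u-1$. So \eqref{eq:frostman} gives
\begin{equation}\label{eq:depth}
\nu\{D_k\ge u\}\le6\,r_k^de^{-u}\qquad(u\ge2).
\end{equation}
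Integrate this bound over $u\ge d\log r_k$, and use the trivial bound $W$ for smaller $u$. We obtain
\[
e^{-k}\|\mu_k\|\le\int\nu(B)\,d\mu_k(B)=\int D_k\,d\nu\le Wd\log r_k+6.
\]
It follows that $r_k\le Ce^{k+\ell}\log r_k$, and hence $\log r_k\le C(k+\ell)$. Returning to \eqref{eq:depth}, we find a constant $A=A(L)$ such that
\[
\nu\{D_k>A(k+\ell)\}\le\tfrac14e^{-2k}.
\]
The set on the left is empty if $\mu_k=0$. If $\mu_k\ne0$, then $e^{-k}\le W$. In both cases its mass is at most $\frac14We^{-k}$. Summing over $k$ shows that
\[
K'=\{x\in K:D_k(x)\le A(k+\ell)\text{ for all }k\ge0\}
\]
has $\nu(K')\ge W/2$. For $x\in K'$ and $k\ge0$, we also have
\begin{equation}\label{eq:light}
\begin{split}
\int(\mu-\mu_k)(F_x\cap F_y)\,d\nu(y)&=\int_{F_x}\nu(B)\,d(\mu-\mu_k)(B)\\
&\le\sum_{i\ge k}e^{-i}D_{i+1}(x)\le C(k+\ell)e^{-k}.
\end{split}
\end{equation}

{\bfseries Step 3.} We estimate the pairs with $m(x,y)\ge3$. Fix $x\in K'$ and an integer $j\ge3$, and put $k=2j$. If $m(x,y)\ge j$, then
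\[
(\mu-\mu_k)(F_x\cap F_y)\ge1\qquad\text{or}\qquad\mu_k(F_x\cap F_y)\ge j-1.
\]
By \eqref{eq:light}, the points $y$ of the first kind have mass at most $C(j+\ell)e^{-2j}$. For the second kind, apply Lemma \ref{lem:refine}(a) to the restriction of $\mu_k$ to $F_x$, with $r=2+D_k(x)\le Cj\ell$. Each such $y$ lies in a part with $m(R)\ge j-2$. By \eqref{eq:frostman} and the choice of $g$,
\[
\nu\{y:m(x,y)\ge j\}\le C(j+\ell)e^{-2j}+(Cj\ell)^dg(j-2)\le C\ell^dj^{-2}e^{-j}.
\]
Multiply by $e^{j+1}$, sum over $j\ge3$, and integrate over $x\in K'$. These pairs contribute at most $CW\ell^d$ to $V$.

{\bfseries Step 4.} For the remaining pairs, $e^{m(x,y)}-1\le7m(x,y)$, and
\[
\iint_{K'\times K'}m(x,y)\,d\nu\,d\nu=\int\nu(B\cap K')^2\,d\mu(B).
\]
Shapes with $\nu(B)<1$ contribute at most $CW\ell$, by \eqref{eq:light} with $k=0$. Shapes with $1\le\nu(B)\le b$ contribute at most $b\int_{K'}D_0\,d\nu\le CW\ell^2$. Shapes with $\nu(B)>b$ contribute at most $CW$, by \eqref{eq:heavy}. Since $d\ge2$, this proves \eqref{eq:V}.
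\end{proof}

The next lemma turns a variance bound into an exponential bound. It holds for any family of shapes.

\begin{lemma}\label{lem:laplace}
In a finite model, let $\rho$ be any measure on $K$, and put
\[
J(B)=\iint_{B\times B}\int_0^1e^{t\,m(x,y)}\,dt\,d\rho(x)\,d\rho(y).
\]
Then for every $\theta>0$,
\[
H\ge\theta\|\rho\|-\frac{\theta^2}2\int e^{\theta\rho(B)}J(B)\,d\mu(B).
\]
\end{lemma}

\begin{proof}
Let each shape $B$ arrive at rate $\mu\{B\}$, and let $U_t\subset K$ be the set still uncovered at time $t$. This is a Markov chain with finitely many states. Define
\[
Z_t(S)=\int_{S\cap U_t}e^{t\,m(x)}\,d\rho(x),\qquad Z_t=Z_t(K).
\]
Then $\Ex Z_t(S)=\rho(S)$ and $\Ex[Z_t(B)^2]=\iint_{B\times B}e^{t\,m(x,y)}\,d\rho\,d\rho$.

Between arrivals, $Z_t$ grows at rate $\int Z_t(B)\,d\mu(B)$. An arrival of $B$ reduces it by $Z_t(B)$. So $f(t)=\Ex e^{-\theta Z_t}$ satisfies
\begin{align*}
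f'(t)&=\int\Ex\Big[e^{-\theta Z_t}\big(e^{\theta Z_t(B)}-1-\theta Z_t(B)\big)\Big]\,d\mu(B)\\
&\le\frac{\theta^2}2\int\Ex\Big[e^{-\theta Z_t(K\setminus B)}Z_t(B)^2\Big]\,d\mu(B),
\end{align*}
where we used $e^z-1-z\le z^2e^z/2$ for $z\ge0$. Each $Z_t(S)$ is a decreasing function of the set of shapes that have arrived. The Harris inequality, together with Jensen's inequality in the second line, gives
\begin{gather*}
\Ex\big[e^{-\theta Z_t(K\setminus B)}Z_t(B)^2\big]\le\Ex\big[e^{-\theta Z_t(K\setminus B)}\big]\,\Ex\big[Z_t(B)^2\big],\\
f(t)\ge\Ex\big[e^{-\theta Z_t(K\setminus B)}\big]\,\Ex\big[e^{-\theta Z_t(B)}\big]\ge\Ex\big[e^{-\theta Z_t(K\setminus B)}\big]\,e^{-\theta\rho(B)}.
\end{gather*}
Hence $(\log f)'(t)\le\frac{\theta^2}2\int e^{\theta\rho(B)}\Ex[Z_t(B)^2]\,d\mu(B)$. Integrate over $[0,1]$, and use $f(0)=e^{-\theta\|\rho\|}$ and $f(1)\ge P(U_1=\emptyset)=e^{-H}$.
\end{proof}

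\begin{theorem}\label{thm:general}
Let $\cB$ be $L$-splittable. There are $a,C$, depending only on $L$, such that every finite or closed model satisfies
\[
H\le\Lambda_0\qquad\text{and}\qquad\Lambda_a\le CH\log^a(e+H).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic} and the monotonicity of $H$ in the target, it suffices to prove the second inequality for finite models. We may assume that $m(x)>0$ on $K$, since otherwise $H=\infty$.

Take $K'$, $b$ and $V$ from Proposition \ref{prop:energy}, and apply Lemma \ref{lem:laplace} with $\rho$ the restriction of $\nu$ to $K'$. Fubini's theorem gives $\int J\,d\mu=V$. Also $J(B)\le W^2+V$ for every $B$. For $\theta\le1/b$, we split the integral at $\nu(B)=b$ and use \eqref{eq:heavy} and \eqref{eq:V}:
\[
\int e^{\theta\rho(B)}J(B)\,d\mu(B)\le eV+(W^2+V)\min\{W,1/W\}\le C_1W\ell^d.
\]
Increase $C_1=C_1(L)$ so that $b\le C_1\ell^d$, and take $\theta=1/(2C_1\ell^d)$. Then
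\[
H\ge\frac{\theta W}2-\frac{\theta W}4=\frac W{8C_1\ell^d}.
\]
This implies $\ell\le\log(e+H)+d\log\ell+C$, and so $\ell\le C\log(e+H)$. By Proposition \ref{prop:round},
\[
\Lambda_a\le CW\ell\le CH\ell^{d+1}\le CH\log^a(e+H).\qedhere
\]
\end{proof}

\subsection{The covering probability and the cover time}

We return to the setting of the introduction. In the next two theorems, $E\subset\R^n$ is nonempty and bounded, $\sigma$ is any Borel probability measure, and $\mu$ is the law of $\ball(X_1,\delta)$. By Lemma \ref{lem:semi}, the constants depend only on $n$.

\begin{theorem}\label{thm:poisson}
For all $t>0$ and $0<\eps\le1$,
\[
H(t)\le\Lambda(t)\qquad\text{and}\qquad\Lambda((1+\eps)t)\le C\eps^{-a}H(t)\log^a(e+h(t)).
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{lem:basic}. For the second, sort the grid cubes $Q$ that meet $E$ into $4^n$ classes by their indices modulo $4$. Cubes in one class are at least $3\delta$ apart, so the events that their pieces $E\cap Q$ are covered are independent. Hence $\sum_QH(E\cap Q,t\mu)\le4^nH(t)$. Applying Theorem \ref{thm:general} to each piece gives
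\[
\Lambda_a(E,t\mu)\le\sum_Q\Lambda_a(E\cap Q,t\mu)\le CH(t)\log^a(e+h(t)).
\]
Now use \eqref{eq:scale}.
\end{proof}

\begin{theorem}\label{thm:iid}
Let $N\ge1$, $0<\eps\le1$ and $\Lambda_+=\Lambda((1+\eps)N)$. If $\sigma(\ball(x,\delta))\le\eps/8$ for all $x\in E$, then
\[
c\,\eps^a\min\{1,\Lambda_+\}\ \le\ 1-P_N\ \le\ \Lambda(N).
\]
With or without this assumption, $P_N\le2\exp\big(-c\,\eps^a\Lambda_+/\log^a(e+\Lambda_+)\big)$.
\end{theorem}

\begin{proof}
For any partition, $1-P_N\le\sum_R(1-p(R))^N\le\sum_R\varphi(Np(R))$. So $1-P_N\le\Lambda(N)$.

A Poisson variable with integer mean $N$ is at least $N$ with probability at least $1/2$. Hence $P_N\le2e^{-H(N)}$. Either $H(N)\ge\Lambda_+$, or $h(N)\le H(N)<\Lambda_+$ and we can apply Theorem \ref{thm:poisson}. Both cases give the last assertion.

It remains to bound $1-P_N$ from below. By Lemma \ref{lem:basic}, we may replace $E$ by a finite subset, keeping $\sigma$ fixed. Write $p_x=p(\{x\})$ and $p_{xy}=p(\{x,y\})$. We may assume that all $p_x>0$, since otherwise $P_N=0$. Put $t=(1+\eps/3)N$, and take $\nu$, $W$, $K'$ and $V$ as above for the intensity $t\mu$. Define
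\[
Z=\int_{K'\setminus\ball(\X_N,\delta)}(1-p_x)^{-N}\,d\nu(x).
\]
Then $\Ex Z=\nu(K')$. Since $(1-\eps/8)^{-2}\le1+\eps/3$,
\[
\left(\frac{1-p_x-p_y+p_{xy}}{(1-p_x)(1-p_y)}\right)^N\le\big(1+(1+\eps/3)p_{xy}\big)^N\le e^{tp_{xy}}.
\]
Therefore $\Ex Z^2\le\nu(K')^2+V$. The Cauchy--Schwarz inequality and Propositions \ref{prop:energy} and \ref{prop:round} give
\[
1-P_N\ge P(Z>0)\ge\frac1{1+C\ell^d/W}\ge c\min\{1,W\}\ge c\min\{1,\Lambda_a(E,t\mu)\}.
\]
Finally, $(1+\eps/2)t\le(1+\eps)N$, so \eqref{eq:scale} gives $\Lambda_+\le C\eps^{-a}\Lambda_a(E,t\mu)$.
\end{proof}

\begin{corollary}\label{cor:time}
Consider finite or closed models with $\|\mu\|=1$ and shapes from an $L$-splittable family, such as the balls of $\R^n$.
\begin{enumerate}
\item[(a)] We have $c(L)\,\tau\le\Ex T\le15\,\tau$.
\item[(b)] Take a sequence of such models, with the same $L$, cover times $T_j$ and costs $\Lambda^{(j)}(t)$. Let $t_j\to\infty$. Then $T_j/t_j\to1$ in probability if and only if $\Lambda^{(j)}(st_j)\to\infty$ for every $s\in(0,1)$ and $\Lambda^{(j)}(st_j)\to0$ for every $s>1$.
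\end{enumerate}
\end{corollary}

\begin{proof}
Let the shapes arrive at the times of an independent Poisson process of rate $1$, and let $T^*$ be the time at which $K$ is covered. Then $\Ex T^*=\Ex T$ and $P(T^*\le t)=e^{-H(t)}$. Theorem \ref{thm:general} and \eqref{eq:scale} give
\begin{equation}\label{eq:both}
H(t)\le\Lambda(t),\qquad\Lambda((1+\eps)t)\le C\eps^{-a}H(t)\log^a(e+H(t)).
\end{equation}

(a) If $t<\tau/2$, then $\Lambda(2t)>1$, so $H(t)\ge c$ by \eqref{eq:both}. Integrating $P(T^*>t)$ gives $\Ex T\ge c\tau$.

If $t>\tau$, choose a partition with $\sum_R\varphi(t\,m(R))\le2$. Every part has $t\,m(R)\ge\varphi(2)$. By \eqref{eq:phi}, $P(T^*>(1+s)t)\le\Lambda((1+s)t)\le2e^{-s\varphi(2)}$ for $s\ge0$. Thus $\Ex T\le(1+2/\varphi(2))t\le15t$.

(b) By the law of large numbers for the arrival process, $T_j/t_j\to1$ in probability if and only if $T_j^*/t_j\to1$ in probability. The latter is the stated condition with $H$ in place of $\Lambda$. By \eqref{eq:both}, the two conditions are equivalent.
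\end{proof}

\section{Beyond Balls}

By Lemma \ref{lem:semi}, Theorem \ref{thm:general} and Corollary \ref{cor:time} apply to balls with random radii, and to ellipsoids, boxes, simplices and cylinders. The constants do not depend on their sizes, eccentricities or orientations.

\begin{remark}
The same results apply to random convex hulls. A compact convex set lies in the convex hull of $X_1,\dots,X_N$ exactly when the half-spaces $\{(u,s):\langle u,X_i\rangle\ge s\}$ cover the graph of its support function. So a partition cost determines the expected number of samples needed to enclose any given convex body, under any sampling law, up to a factor depending only on the dimension.
\end{remark}

We now show that splittability cannot be weakened.

\begin{theorem}\label{thm:class}
For any family $\cB$ of sets, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cB$ is splittable.
\item[(ii)] There are $a,C$ such that $\Lambda_a\le CH\log^a(e+H)$ in every finite model.
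\item[(iii)] There is $C$ such that $\tau\le C\,\Ex T$ in every finite model of total intensity $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:general} shows that (i) implies (ii). The proof of Corollary \ref{cor:time}(a) uses splittability only through (ii), so (ii) implies (iii).

Assume (iii), with constant $C$. We first show that $v(\cB)<\infty$. Suppose that $2j$ shapes are shattered, with $j\ge4$, and form the cube model of Lemma \ref{lem:vc}. By \eqref{eq:phi} and \eqref{eq:cube}, every partition satisfies
\[
\sum_R\varphi(j\,m(R))>\sum_R4^{-j\,m(R)}\ge1.
\]
Hence $\tau\ge j$. On the other hand, $K$ is covered once both $B_i^+$ and $B_i^-$ have arrived for some $i$. With Poisson arrivals, each shape has arrived by time $4\sqrt j$ with probability $1-e^{-2/\sqrt j}\ge1/\sqrt j$, independently of the others. So $K$ is covered by then with probability at least $1-(1-1/j)^j\ge1/2$. Repeating the experiment gives $\Ex T\le8\sqrt j$. Thus $j\le64C^2$, and $v(\cB)<\infty$.

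Now take a finite model with $\|\mu\|=1$ and $m(x)\ge1/2$ on $K$. By (V3), some number $N_0$ of shapes, depending only on $v(\cB)$, covers $K$ with probability at least $2/3$. Hence $\Ex T\le3N_0/2$, and $\tau<t_0:=2CN_0$. There is therefore a partition with $\sum_R\varphi(t_0m(R))\le1$. Each term is at least $e^{-t_0}$, so there are at most $e^{t_0}$ parts. Each term is at most $1$, so $m(R)\ge\varphi(1)/t_0$. This proves (i).
\end{proof}

Finite VC dimension is necessary for these conditions, by Lemma \ref{lem:vc}. It is not sufficient. The example comes from projective planes, which Alon, Haussler and Welzl \cite{AHW} used to separate VC classes from geometric ones.

\begin{example}\label{ex:plane}
Let $\Omega$ be the disjoint union of the projective planes $K_q$ over the prime fields $\mathbb F_q$. A shape is the complement, within its own plane, of a line. Shattered shapes have a common point, so they belong to one plane. If three lines are concurrent, no point lies on exactly two of them. Hence $v(\cB)\le2$.

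Take $K=K_q$ and a uniformly random shape of that plane, so that $m(x)\ge1/2$. A partition into at most $L$ parts has a part $R$ with $\#R\ge\#K/L$. The number $Y$ of points of $R$ on a random line satisfies
\[
\Ex Y=\frac{(q+1)\,\#R}{q^2+q+1}\ge\frac{q+1}L,\qquad \Ex[Y(Y-1)]=\frac{\#R\,(\#R-1)}{q^2+q+1}\le(\Ex Y)^2.
\]
By Chebyshev's inequality, $m(R)=P(Y=0)\le L/(q+1)$. As $q$ is arbitrary, $\cB$ is not splittable.
\end{example}

\subsection{Two losses that cannot be removed}

On a finite set, finitely many half-spaces can be replaced by balls of one large radius without changing their traces. The next two examples therefore fall under Theorem \ref{thm:poisson}, with finite $E$ and atomic $\sigma$.

\begin{example}[One cannot take $\eps=0$, even in $\R^2$]\label{ex:tree}
Place the $2^j$ leaves of a binary tree in order around a circle. For each vertex other than the root, a half-plane cuts off exactly the leaves below it. Give this half-plane intensity $\log2$.

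A set of leaves $R$ with $m(R)=i\log2$ lies below a vertex of depth $i$, so $e^{-m(R)}\ge\#R/2^j$. Hence $\Lambda_0\ge1$. But some leaf is uncovered only if a critical branching process, with offspring law $\mathrm{Bin}(2,1/2)$, survives for $j$ generations. So $H\to0$ as $j\to\infty$.
\end{example}

\begin{example}[The logarithmic factor cannot be replaced by a constant in $\R^5$]\label{ex:lines}
Let $r\ge5$ be an integer, and put $D=r^r$, $K=\{1,\dots,r\}^D$ and $M=\#K$. Give each of the $MD/r$ axis-parallel lines intensity $1/(rD)$, and each singleton intensity $1/r$.

A generic projection to the plane is injective on $K$ and creates no new incidences. In the plane, each line and each point is the solution set of one quadratic inequality. The map $(x,y)\mapsto(x,y,x^2,xy,y^2)$ therefore realizes all these shapes by half-spaces in $\R^5$.

A singleton has $m=2/r$. A larger set with $m>0$ has at most $r$ points and $m=1/(rD)$. Since $\varphi(u)\ge\log(1/u)$, every part satisfies $\varphi(2m(R))\ge\#R\,\log(r/4)$. Thus
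\[
\Lambda_0(K,2\mu)\ge M\log(r/4).
\]
We claim that $H(K,\mu)\le CM$ with $C$ absolute. The number of lines drawn is Poisson with mean $M/r^2$. It equals $j=M\lceil\log r\rceil/r$ with probability at least $e^{-M/r^2}r^{-2j}\ge e^{-CM}$. Given this event, the lines miss a given point with probability $(1-r/M)^j\le1/r$. So with conditional probability at least $1/2$, they miss at most $2M/r$ points. The singletons then cover those points with probability at least $(2r)^{-2M/r}\ge e^{-CM}$.

This proves the claim, and $\Lambda_0(K,2\mu)/H(K,\mu)\to\infty$ as $r\to\infty$.
\end{example}

\section{Discussion}

Up to the losses in Theorems \ref{thm:poisson} and \ref{thm:iid}, estimating a covering probability is a deterministic problem. A partition certifies that covering is likely. A measure satisfying \eqref{eq:frostman} certifies a lower bound on the chance of failure, and the best certificates of the two kinds nearly agree.

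We have not optimized the exponent $a$, and repeated splitting makes it large. What is the least $a$ for which Theorem \ref{thm:general} holds for balls in $\R^n$? We also do not know whether the logarithmic factor is needed in dimensions $n\le4$.

The linear program in Proposition \ref{prop:round} ranges over all subsets of the target. For balls it is natural to restrict it to cells of bounded complexity, which may lead to an efficient partitioning algorithm of the kind sought in \cite{AKV}. Finally, it would be interesting to find deterministic costs that play the same role for the almost covers of \cite{AKV}, and for $k$-fold covers with $k$ growing.

\begin{thebibliography}{99}\small

\bibitem{Al} D.~J. Aldous. Covering a compact space by fixed-radius or growing random balls. arXiv:2101.12671, 2021.

\bibitem{AHW} N.~Alon, D.~Haussler, and E.~Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. In \emph{Proc.\ 3rd Symposium on Computational Geometry}, 1987.

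\bibitem{AKV} E.~Alvarado, B.~Krishnamoorthy, and K.~R. Vixie. Geometry of a set and its random covers. arXiv:2112.14979, 2021.

\bibitem{AM} R.~Anttila and M.~Myllyoja. Dvoretzky covering problem for general measures. arXiv:2601.11470, 2026.

\bibitem{BBDFP} J.~Balogh, A.~Bernshteyn, M.~Delcourt, A.~Ferber, and H.~T. Pham. Sunflowers in set systems with small VC-dimension. Preprint, 2024.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem{BG} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.}, 14:463--479, 1995.

\bibitem{CF} B.~Chazelle and J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10:229--249, 1990.

\bibitem{DGM} K.~Dutta, A.~Ghosh, and S.~Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In \emph{Innovations in Theoretical Computer Science}, 2022.

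\bibitem{FLM} V.~Falgas-Ravry, J.~Larsson, and K.~Markstr\"om. Speed and concentration of the covering time for structured coupon collectors. \emph{Adv. Appl. Probab.}, 52:433--462, 2020.

\bibitem{Hall} P.~Hall. \emph{Introduction to the Theory of Coverage Processes}. Wiley, 1988.

\bibitem{Ha} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Ja86} S.~Janson. Random coverings in several dimensions. \emph{Acta Math.}, 156:83--118, 1986.

\bibitem{Ja90} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms}, 1:221--229, 1990.

\bibitem{Ka} J.-P. Kahane. Recouvrements al\'eatoires et th\'eorie du potentiel. \emph{Colloq. Math.}, 60/61:387--411, 1990.

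\bibitem{Ly90} R.~Lyons. Random walks and percolation on trees. \emph{Ann. Probab.}, 18:931--958, 1990.

\bibitem{Ly92} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.}, 20:2043--2088, 1992.

\bibitem{Ma91} J.~Matou\v sek. Cutting hyperplane arrangements. \emph{Discrete Comput. Geom.}, 6:385--406, 1991.

\bibitem{Ma} J.~Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{MR} N.~H. Mustafa and S.~Ray. $\eps$-Mnets: hitting geometric set systems with subsets. \emph{Discrete Comput. Geom.}, 57:625--640, 2017.

\bibitem{PP} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37:235--243, 2024.

\bibitem{Pe} M.~D. Penrose. Random Euclidean coverage from within. \emph{Probab. Theory Related Fields}, 185:747--814, 2023.

\bibitem{PY} M.~D. Penrose and X.~Yang. Random coverage of a manifold with boundary. arXiv:2509.19278, 2025.

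\bibitem{RS} A.~Reznikov and E.~B. Saff. The covering radius of randomly distributed points on a manifold. \emph{Int. Math. Res. Not.}, 2016(19):6065--6094, 2016.

\bibitem{Sh} C.~Shangguan. Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263, 2026.

\bibitem{Ta} M.~Talagrand. Are many small sets explicitly small? In \emph{Proc.\ 42nd ACM Symposium on Theory of Computing}, 2010.

\bibitem{Zh} Y.~Zhou. The higher-dimensional Shepp problem: an exact criterion for random ball coverings of tori. arXiv:2609.02156, 2026.

\end{thebibliography}

\end{document}
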